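# Distributed Scheduling in a Shared Time Dependent Environment: Algorithms and Scaling Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ backlogged users contending for a collision channel, each knowing only the history of its own capacity. For independent users with Gaussian or Good-Bad (Gilbert-Elliott) capacities, a distributed threshold rule is known to retain the $\sqrt{\log K}$ growth of centralized scheduling. We determine what replaces this law when all capacities contain a common additive stationary Gaussian term with spectral density $f$. Our upper bounds cover every distributed protocol with a fixed number $m$ of contention rounds per slot, each followed by a one-bit acknowledgement.

For Good-Bad channels, the optimal throughput is within constant factors of $\exp\big(-\frac1{4\pi}\int_{-\pi}^{\pi}\log(f(\omega)+1/\log K)\,d\omega\big)$, and no feedback is needed to attain it. For Gaussian channels with invertible ARMA memory, it is $(\log K)^{\gamma/2+o(1)}$, where $\gamma$ is given by a hitting probability of planar Brownian motion. In particular, for Gauss-Markov channels with correlation $\rho$ and a nonzero common term, feedback improves the exponent if and only if $|\rho|>2^{-m}$. For any regular Gaussian memory with spectral density $g$ such that $f/g$ is bounded, a convex program gives the throughput with feedback up to powers of $\log\log K$.

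## I. Introduction

A gateway in a dense sensor network serves many devices over one wireless channel. At any moment a few of them have unusually good channels, and serving those devices yields the multi-user diversity gain [1]. Collecting channel reports from everyone is costly, so one would like the strong users to select themselves.

Qin and Berry [2] showed that this is possible. If a user transmits only when its channel exceeds a threshold, the system keeps a fraction $e^{-1}$ of the centralized throughput. With feedback, a bounded average number of mini-slots even finds the best user [3]. Optimality properties of threshold rules were established in [4], and heterogeneous users were treated in [5]. The closest work to ours is that of Shmuel, Cohen and Gurewitz [6], who asked whether this picture survives in a time dependent environment. For Gaussian capacities modulated by Good-Bad Markov chains, they found that it does: the centralized throughput grows as $\sigma_g\sqrt{2\log K}$, and the distributed one is smaller only by the factor $e^{-1}$.

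In these works, each user has an environment of its own. Yet some fluctuations, such as interference at the gateway or shadowing near it, affect everyone together. Shared shadowing is discussed for a centralized scheduler in [7]. An additive common term costs such a scheduler nothing, since it does not change which user is best. For a distributed rule it matters greatly. The two best capacities differ by about $1/\sqrt{\log K}$, and the threshold must fall between them while the common term moves both by an amount of order one.

Time dependence now becomes a resource. A user may learn about the common term from its own past or from acknowledgements, and a user found to be strong may stay strong for a while. The question is how much diversity the *best* distributed protocol can extract.

### A. Main contributions

We answer this question with algorithms and with upper bounds that hold for all protocols in our model. To our knowledge, no such scaling law was previously known for a shared environment. There are two threads.

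First, we add to the Good-Bad model of [6] a common Gaussian process with an arbitrary spectral density $f$, and find the optimal throughput up to constant factors (Theorem 1). It is bounded exactly when the common process cannot be predicted perfectly from its past. It grows as $(\log K)^{\Pi/2+o(1)}$, where $\Pi$ is the fraction of frequencies at which $f$ vanishes. The right statistic to threshold is a prediction error of the user's own capacity.

Second, we let the private Gaussian fluctuations have memory, so that feedback can help. For regular private spectra that dominate a positive multiple of $f$, we characterize the throughput with feedback up to powers of $\log\log K$ (Theorem 2). For invertible ARMA channels and arbitrary $f$, we compute the exponent (Theorem 3). For both Good-Bad and ARMA channels, any nonzero common term lowers the exponent below the centralized one, whatever fixed number of mini-slots is allowed.

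Several ideas come from elsewhere. Noisy prediction and the measure of $\{f=0\}$ govern the high-SNR capacity of non-coherent fading channels in Lapidoth's work [8]. Here $\log K$ plays the role of the SNR. Our converse adapts the Fisher information bound for interactive protocols of Barnes, Han and Özgür [9]. Our feedback algorithm uses binary search on a collision channel, as in [10], with enlarged intervals as in control under rate constraints [11].

Section II presents the model. Section III analyzes two algorithms. Section IV gives the converse and the scaling laws, and Section V concludes. The two longer proofs are in the appendices.

## II. System Model and Assumptions

There are $K\ge3$ backlogged users and one base station, and time is slotted. As in [6], capacities are modeled by Gaussian variables. We write $\int$ for the average over $\omega\in[-\pi,\pi]$.

Let $Z$ be a centered stationary Gaussian process with spectral density $f$, so that $\operatorname{Var}Z(t)=\int f$. Let $W_i(t)$ be i.i.d. standard normal variables, independent of $Z$. We consider two models for the capacity of user $i$.

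**Good-Bad model.**
$$C_i(t)=Z(t)+\mu_{J_i(t)}+\sigma_{J_i(t)}W_i(t).$$
The $J_i$ are stationary Markov chains on $\{g,b\}$ with transition probabilities $\alpha,\beta\in(0,1)$, independent of each other and of $Z,W$. We assume $\sigma_g\ge\sigma_b>0$. The case $Z=0$ is the model of [6].

**Gaussian model.**
$$C_i(t)=\mu+Z(t)+Y_i(t),\qquad Y_i(t)=\sum_{k\ge0}c_kW_i(t-k).$$
Here $\sum c_k^2=1$ and $c(w)=\sum c_kw^k$ is an outer function. This is the Wold representation of a regular (purely non-deterministic) Gaussian process with spectral density $g=|c|^2$. We assume $\int f/g<\infty$.

**Protocols.** Fix an integer $m\ge1$. A slot consists of $m$ rounds. The first $m-1$ are mini-slots, whose duration is not charged, and the last carries data. After each round, the base station broadcasts a bit saying whether exactly one user transmitted. We use $m=0$ for protocols with only a data round and no feedback.

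A decision of user $i$ in slot $t\ge1$ may be any function of $i$, $t$, the earlier feedback, its own history $(C_i(\tau))_{\tau\le t}$, and public randomness independent of the channels. If user $i$ is alone in the data round, it *wins* the slot and the reward is $\max\{C_i(t),0\}$. Otherwise the reward is zero.

The throughput of a protocol is the upper limit, as $T\to\infty$, of its expected average reward over slots $1,\dots,T$. We denote the supremum over all protocols by $R_K$. Round robin shows that $R_K$ is at least a positive constant.

**Notation.** Put
$$L=\sqrt{\log K},\qquad r=2^{-m}.$$
For a power series $A(w)=\sum a_kw^k$, write $[A]_k=a_k$ and $\|A\|^2=\sum|a_k|^2$. We call $A$ real if its coefficients are real. It acts as a causal filter by $(AX)(t)=\sum a_kX(t-k)$.

In the Good-Bad model, let $X_i=C_i-\mathbb EC_i$, $V=Z$ and $v=f$. In the Gaussian model, filter $C_i-\mu$ by $1/c$ to obtain $X_i=V+W_i$, where $V$ has spectral density $v=f/g$. Since $c$ is outer, Beurling's theorem [12, Ch. 17] shows that $X_i$ and $C_i$ have the same past at every time.

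Let $O$ be the outer function with $O(0)>0$ and $|O|^2=v+L^{-2}$ on the unit circle. It is real, and
$$\log|O(w)|=\tfrac12\int P_w\log(v+L^{-2}),\qquad P_w(\omega)=\frac{1-|w|^2}{|e^{i\omega}-w|^2}.\tag{1}$$
If $\|AO\|<\infty$, Beurling's theorem also shows that $A$ is a limit of polynomials in $L^2(v+L^{-2})$. Hence user $i$ can compute $(AX_i)(t)$ in slot $t$, as a mean square limit, and
$$\operatorname{Var}\big((AV)(t)\big)+L^{-2}\|A\|^2=\|AO\|^2.\tag{2}$$

The letter $\kappa$ denotes a positive constant which may change from line to line. Unless stated otherwise, it depends only on $m$, the law of the private channels, and upper bounds on $\int f$ and $\int v$. The same holds for the constants in $\lesssim$, $\gtrsim$ and $\asymp$.

## III. Performance Analysis

Both algorithms rank the users by a filtered version of their channels. We measure the quality of a filter by
$$\ell(A)=\sum_{k\ge0}c_ka_k\quad\text{(Gaussian model)},\qquad \ell(A)=\sigma_b^2a_0\quad\text{(Good-Bad model)}.$$

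### A. Thresholding a filtered channel

The first algorithm uses no feedback. Fix a filter $A$, a threshold $u$ and a number $k\le K$. In slot $t$, user $i\le k$ transmits data if $U_i=(AX_i)(t)$ exceeds $u$. A public random relabeling in each slot gives all users equal shares.

**Lemma 1.** *In either model, if $A$ is real and $\|AO\|\le1$, then a throughput $\gtrsim|\ell(A)|$ is achievable without feedback.*

*Proof.* We may assume $\ell(A)>0$. Let $\eta_i=Y_i(t)$ in the Gaussian model and $\eta_i=\sigma_{J_i(t)}W_i(t)$ in the Good-Bad model. Given $Z$ and the states, the pairs $(\eta_i,U_i)$ are independent and Gaussian, $\eta_i$ is centered, and $\operatorname{Cov}(\eta_i,U_i)\ge\ell(A)$.

Let $\varphi_i$ and $F_i$ be the conditional density and distribution function of $U_i$. The conditional mean of $\eta_i\mathbf 1\{U_i>u\}$ is $\operatorname{Cov}(\eta_i,U_i)\varphi_i(u)$. Therefore
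$$\mathbb E\sum_{i\le k}\eta_i\mathbf 1\{i\text{ wins}\}\ \ge\ \ell(A)\,\mathbb E\sum_{i\le k}\varphi_i(u)\prod_{j\le k,\,j\ne i}F_j(u)=\ell(A)\,q(u),\tag{3}$$
where $q$ is a density of $\max_{i\le k}U_i$. We now find $k$ and $u$ with $q(u)\gtrsim1$.

Write $U_i=\zeta+\xi_i$, where $\zeta=(AV)(t)$. The $\xi_i$ are i.i.d., continuously distributed and independent of $\zeta$. By (2), $\operatorname{Var}\zeta\le1$ and $\|A\|\le L$. We have
$$\Pr(|\xi_i|>x)\le4\exp\big(-x^2/(\kappa L^2)\big).$$
Indeed, the conditionally Gaussian part of $\xi_i$ has variance at most $\kappa L^2$. For the remaining part $\sum_n a_n(\mu_{J_i(t-n)}-\mathbb E\mu_J)$, the bounded differences inequality for ergodic finite Markov chains [13, Cor. 2.11] gives the two-sided tail bound $2\exp(-x^2/(\kappa\|A\|^2))$. That bound passes from finite sums to mean square limits.

Define $x_j$ by $\Pr(\xi_i>x_j)=e^{-j}$, and let $j_0=\lfloor\log K\rfloor\ge L^2/2$. The tail bound gives $x_1\ge-\kappa L$ and $x_{j_0+1}\le\kappa L^2$. Hence $x_{j+1}-x_j\le\kappa$ for some $1\le j\le j_0$. With $k=\lfloor e^j\rfloor$,
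$$\Pr\Big(x_j<\max_{i\le k}\xi_i\le x_{j+1}\Big)\ge(1-e^{-1})-e^{-(1-e^{-1})}>0.1 .$$
Also $\Pr(|\zeta|\le2)\ge3/4$. So $\max_{i\le k}U_i$ lies in a fixed interval of length $\kappa+4$ with probability at least $0.075$, and a suitable $u$ exists.

By (3), the throughput is at least $\ell(A)/\kappa-\kappa$. The better of this algorithm and round robin proves the lemma. ∎

In the Gaussian model, (3) is an equality. Thresholding the capacity itself corresponds to $A=c$, for which $\ell(A)=1$ and $q\le(2\pi\operatorname{Var}Z(t))^{-1/2}$. Its diversity gain is thus bounded whenever $Z\ne0$, which is why a filter is needed.

### B. Threshold estimation using feedback

A filter may let much of the common process through, provided the feedback can measure that part in time. Information that is $n$ slots old can be measured with $mn$ bits. This suggests the following definition.

**Definition 1.** A real filter $A$ is *admissible* if
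$$\|A\|\le L\qquad\text{and}\qquad |[AO]_n|\le2^{mn}\ \text{ for all }n\ge0 .$$

**Lemma 2.** *In the Gaussian model, let $m\ge1$ and let $K$ be sufficiently large. If $A$ is admissible and $\|AO\|\le L^2$, then*
$$R_K\gtrsim\frac{|\ell(A)|}{(\log\log K)^{5/2}} .$$

*Proof.* We use two facts about $K-1$ independent standard normal variables.

- Their maximum has variance at most $\kappa/L^2$ [14, Prop. 4.7]. Denote its mean by $e_K$.
- For large $K$, with probability at least $0.9$, the maximum is at least $L$ and exceeds the second largest by at least $1/(\kappa L)$. This follows from the joint limit law of the two largest values [15, Ch. 1–2].

Assume $\ell(A)>0$, and put $N=\lceil\log_2L^2\rceil$. The protocol repeats a frame whose slots we label $-N,\dots,0$. The first $N$ slots are used to locate $\zeta=(AV)(0)$.

For $0\le n\le N$, define
$$A_n=\frac1O\sum_{k\ge n}[AO]_kw^k,\qquad U_{i,n}=(A_nX_i)(0)-e_K\|A_n\|,\qquad U_n^*=\max_{i<K}U_{i,n}.$$
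Since $w^n$ divides $A_n$, user $i$ knows $U_{i,n}$ in slot $-n$. Admissibility gives $\|(A-A_n)O\|\le r^{-n}$. By (2),
$$\operatorname{Var}\big(((A-A_n)V)(0)\big)\le r^{-2n},\qquad \|A_n\|\le2Lr^{-n}.$$
The first fact above now gives $\mathbb E(U_n^*-\zeta)^2\le\kappa r^{-2n}$. Put $\delta=\kappa\sqrt N$ with $\kappa$ large. By Chebyshev's inequality, with probability at least $0.9$,
$$|\zeta|\le\kappa L^2\qquad\text{and}\qquad|U_n^*-\zeta|\le\delta r^{-n}\ \text{ for }0\le n\le N.\tag{4}$$

The users maintain a public interval $[x-d,x+d]$, initially $[-\kappa L^2,\kappa L^2]$. In each round of slot $-n$, user $K$ transmits, and user $i<K$ transmits if $U_{i,n}>x$. The acknowledgement is positive exactly when $U_n^*\le x$. In that case the interval becomes $[x-d,\,x+\delta r^{-n}]$. Otherwise it becomes $[x-\delta r^{-n},\,x+d]$.

On the event (4), the interval always contains $\zeta$. Slot $-n$ changes its radius from $d$ to at most $rd+\delta r^{-n}$. The final radius is therefore at most
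$$\kappa L^2r^N+N\delta/r\le\kappa N^{3/2}.$$
In slot $0$, a public threshold $u$ is drawn uniformly from the final interval, enlarged by $\delta+1$ on each side. User $i<K$ transmits data if $U_{i,0}>u$.

Let $G_i=(AW_i)(0)/\|A\|$, and let $i^*$ maximize $G_i$ over $i<K$. This user also maximizes $U_{i,0}$. We can write
$$Y_i(0)=\frac{\ell(A)}{\|A\|}G_i+G_i',$$
where the $G_i'$ are centered Gaussian variables of variance at most one, independent of all the $G_j$. With probability at least $0.9$, we have $\mu+Z(0)+G'_{i^*}\ge-\kappa$.

This event, the event (4), and the event in the second fact above hold together with probability at least $0.7$. When they do,
$$C_{i^*}(0)\ge\frac{L\,\ell(A)}{\|A\|}-\kappa,$$
and the threshold isolates $i^*$ with conditional probability at least $\|A\|/(\kappa LN^{3/2})$. As $\|A\|\le L$, the expected reward of a frame is at least $(\ell(A)-\kappa)/(\kappa N^{3/2})$. Divide by $N+1$, and use round robin if it is better. ∎

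## IV. Scaling Laws Under a Shared Time Dependent Channel

### A. Centralized scheduling

The common term changes neither the identity of the best user nor the mean of the largest capacity. The centralized throughput is thus $(1+o(1))\sqrt{2\log K}$ in the Gaussian model [15], and $(\sigma_g+o(1))\sqrt{2\log K}$ in the Good-Bad model [6], for every $f$.

### B. Distributed scheduling

We first show that the winner of *any* protocol, linear or not, obeys essentially the constraints of Definition 1.

For upper bounds, we may reveal all Good-Bad states to everyone and subtract the state-dependent means. Both models then have the form
$$X_i(t)=V(t)+\sigma_i(t)W_i(t),$$
where the $\sigma_i(t)\in[\sigma_b,\sigma_g]$ are public. In the Gaussian model, set $\sigma_b=\sigma_g=1$. Define the *profile* of slot $t$ by
$$\Xi_t(w)=\sum_{k\ge0}\frac{W_i(t-k)}{\sigma_i(t-k)}\,w^k\quad\text{if user $i$ wins slot $t$},$$
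and by $\Xi_t=0$ if nobody wins.

**Lemma 3.** *Let $M=2^m$. For every protocol, every $T\ge1$ and every $n\ge0$,*
$$\frac1T\sum_{t=1}^T\mathbb E\big|[\Xi_tO]_n\big|\le\kappa\,(n+1)M^n .$$
*If the feedback distinguishes idle, success and collision, the same holds with $M=3^m$.*

The proof is given in Appendix A.

#### 1) The Good-Bad channel

**Theorem 1.** *In the Good-Bad model, for every fixed $m\ge0$ and all $K\ge3$,*
$$R_K\asymp\exp\left(-\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(f(\omega)+\frac1{\log K}\Big)d\omega\right).\tag{5}$$
*The constants depend only on $m$, the Good-Bad parameters and an upper bound on $\operatorname{Var}Z(t)$. The lower bound needs no feedback, and the upper bound holds even with idle/success/collision feedback.*

*Proof.* The right side of (5) is $1/O(0)$. The lower bound is Lemma 1 with $A=1/O$.

The reward in slot $t$ is at most $|Z(t)|+\max\{|\mu_g|,|\mu_b|\}+\sigma_g^2|\Xi_t(0)|$. Lemma 3 with $n=0$ therefore gives $R_K\le\kappa+\kappa/O(0)$. By Jensen's inequality $O(0)^2\le1+\int f$, so the second term absorbs the first. ∎

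Up to scale, $1/O$ is the one-step prediction error filter for $Z$ observed in white noise of variance $1/\log K$. By monotone convergence, $R_K$ is bounded if and only if $\int\log f>-\infty$. This is Szegő's condition for $Z$ to have a positive prediction error.

To read off the growth rate, define
$$\Omega=\{\omega:f(\omega)>0\},\qquad H(w)=\int P_w\mathbf 1_\Omega .$$
The functions $\log(1+L^2v)/(2\log L)$ converge almost everywhere to $\mathbf 1_\Omega$. For $L\ge e$ they are dominated by $1+\log(1+v)$. Hence (1) gives, in both models,
$$|O(w)|=L^{H(w)-1+o(1)},\tag{6}$$
uniformly on compact subsets of the unit disc. At $w=0$ we obtain
$$R_K=(\log K)^{\Pi/2+o(1)},\qquad \Pi=\int\mathbf 1\{f=0\}.$$
For example, if $Z$ has a Jakes spectrum with normalized Doppler frequency $f_D\le1/2$, then $R_K=(\log K)^{1/2-f_D+o(1)}$.

#### 2) Gaussian channels with general memory

**Lemma 4.** *In the Gaussian model, for every protocol and every horizon $T$, there is a real filter $A$ such that*
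$$\|A\|\le\kappa L,\qquad|[AO]_n|\le\kappa(n+1)r^{-n}\ \ (n\ge0),$$
*and the expected average reward is at most $\kappa+\ell(A)$.*

*Proof.* Let $Y^*(t)$ be the value of $Y_i(t)$ for the winner, or zero if there is none. Set
$$a_k=\frac1T\sum_{t=1}^T\mathbb E\big[\operatorname{sgn}(Y^*(t))\,[\Xi_t]_k\big].$$
For any finitely supported unit vector $\theta$, the sum $\sum\theta_ka_k$ is at most the expected largest absolute value of $K$ standard normal variables. So $\|A\|\le\kappa L$. The coefficient bounds follow from Lemma 3. Finally, $\ell(A)=\frac1T\sum_t\mathbb E|Y^*(t)|$, and the reward is at most $|\mu|+|Z(t)|+|Y^*(t)|$. ∎

Let $\Theta_K=\sup\{\ell(A):A\text{ admissible}\}$. This is the value of a convex program.

**Theorem 2.** *In the Gaussian model, suppose that $f/g$ is bounded and $m\ge1$. For all sufficiently large $K$,*
$$\frac{\Theta_K}{(\log\log K)^{5/2}}\ \lesssim\ R_K\ \lesssim\ \Theta_K\log\log K .$$

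*Proof.* Since $v$ is bounded, every admissible filter satisfies $\|AO\|\le L^2$ once $K$ is large. Lemma 2 gives the lower bound.

The filter of Lemma 4 also satisfies $|[AO]_n|\le\|A\|\,\|O\|\le\kappa L$. Use this bound for $n>\log_2L$ and the bound of Lemma 4 for the other $n$. It follows that $A/(\kappa\log\log K)$ is admissible, so $R_K\le\kappa+\kappa\Theta_K\log\log K$. Finally, $c/(1+\int f)^{1/2}$ is admissible, so $\Theta_K\gtrsim1$. ∎

If also $\int\log f>-\infty$, the program is easy to solve. By (1), $O$ and $1/O$ are bounded on $|w|\le2/3$, uniformly in $K$. Multiplication by either therefore preserves coefficient bounds of order $2^{mn}$. Up to constants, the constraints become $\|A\|\le L$ and $|a_n|\le2^{mn}$. Thus, with constants depending on $f$,
$$\Theta_K\asymp\sum_{n:\,2^{mn}\le L}2^{mn}|c_n|+L\Big(\sum_{n:\,2^{mn}>L}c_n^2\Big)^{1/2}.$$

#### 3) The exponent for ARMA channels

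We call the private channel *invertible ARMA* if $c$ is rational, with no zeros or poles in the closed unit disc. Its *modes* are the poles of $w^{-1}c(1/w)$. They form a nonempty finite set $\mathcal P$ in the open unit disc. A Gauss-Markov channel with correlation $\rho$ has one simple mode, at $\rho$.

For $m\ge1$, start a planar Brownian motion at $w$ and stop it on the unit circle. Define
$$\Phi(w)=\Pr\big(\text{it visits }\{|z|\le2^{-m}\}\text{ and stops at some }e^{i\omega}\text{ with }f(\omega)>0\big).$$

**Theorem 3.** *In the Gaussian model, let the private channel be invertible ARMA, and let $f$ be any spectral density.*

*(a) For every fixed $m\ge1$,*
$$R_K=(\log K)^{\gamma/2+o(1)},\qquad\gamma=1-\min_{p\in\mathcal P}\Phi(p).$$
*For $m=0$, the same holds with $H$ in place of $\Phi$.*

*(b) If $m\ge0$, and all modes are simple and satisfy $|p|<2^{-m}$, then*
$$R_K\asymp\max_{p\in\mathcal P}\ \exp\Big(-\tfrac12\int P_p\log\big(f+1/\log K\big)\Big),$$
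*and this order is achievable without feedback.*

The proof is given in Appendix B, together with a series for $\Phi$.

Suppose the common term is nonzero. Then $\Phi>0$ throughout the disc, so $\gamma<1$ for every fixed $m$. Moreover, $\Phi=H$ on $|w|\le2^{-m}$, and $\Phi<H$ elsewhere in the unit disc. For a Gauss-Markov channel, feedback thus improves the exponent exactly when $|\rho|>2^{-m}$.

If $f>0$ almost everywhere, the Gauss-Markov exponent is
$$\gamma=\max\Big\{0,\ 1+\frac{\log_2|\rho|}{m}\Big\}.$$
The transition has a simple interpretation. Each slot of searching multiplies the precision of the threshold by $2^m$, and multiplies the advantage of the user being sought by $|\rho|$.

## V. Conclusion

In the models studied here, a shared environment changes the scaling law of distributed scheduling. For Good-Bad channels the optimal throughput is governed by the predictability of the common term, and feedback gains at most a constant factor. For invertible ARMA channels we found the exact exponent, including the correlation at which acknowledgements begin to improve it in the Gauss-Markov case.

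The results assume backlogged users, exact local channel knowledge and the Gaussian approximation of capacity. We have not determined the leading constants. With idle/success/collision feedback, our proofs place the ARMA growth rate between the exponents for the radii $2^{-m}$ and $3^{-m}$. When these differ, its value remains open.

## Appendix A. The Profile of the Winning User

We prove Lemma 3.

**Step 1: Reductions.** It suffices to prove the stronger bound $\kappa\sqrt{n+1}\,M^n$ when $v\le1$.

To see this, write $V=V'+V''$ with independent summands of spectral densities $\min(v,1)$ and $v-\min(v,1)$, and make $V''$ public. Let $O'$ be the outer function associated with $V'$. Then $O=QO'$, where $Q$ is outer and $|Q|^2\le1+v$ on the circle. We have
$$[\Xi_tO]_n=\sum_{k\le n}[Q]_k[\Xi_tO']_{n-k},\qquad\sum_{k\le n}|[Q]_k|\le\sqrt{n+1}\,\|Q\|,$$
which gives the lemma.

Assume now that $v\le1$, so $\|O\|^2\le2$. Condition on all public randomness, so that the protocol and the $\sigma_i(t)$ are deterministic. Fix $n$, and write $o_k=[O]_k$.

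**Step 2: Guessing the recent feedback.** Fix $t$ and define
$$\eta_i=\sum_{k=0}^no_k\frac{W_i(t-n+k)}{\sigma_i(t-n+k)},\qquad\hat\eta_i=\sum_{k=0}^no_k\frac{X_i(t-n+k)}{\sigma_i(t-n+k)^2}.$$
If user $i$ wins, then $[\Xi_tO]_n=\eta_i$. User $i$ can compute $\hat\eta_i$, and for all $i$,
$$|\eta_i-\hat\eta_i|\le\Delta:=\sigma_b^{-2}\sum_{k=0}^n|o_k|\,|V(t-n+k)|,\qquad\mathbb E\Delta\le\kappa\sqrt{n+1}.$$

A *guess* consists of a sign $\varepsilon$ and a feedback string for slots $t-n,\dots,t$, ignoring slots before $1$. There are at most $2M^{n+1}$ guesses. Given a guess, set $b_i=1$ if both of the following hold, and $b_i=0$ otherwise:

- $\varepsilon\hat\eta_i>0$;
- user $i$ would transmit data in slot $t$ if it heard the true feedback before slot $t-n$, followed by the guessed string.

Let $\chi_i=b_i\prod_{j\ne i}(1-b_j)$. For every guess, $\sum_i\varepsilon\hat\eta_i\chi_i\ge0$. If user $i$ actually wins, this sum equals $|\hat\eta_i|$ for the correct string and sign. Summing over guesses, we find one deterministic guess for which
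$$\mathbb E\big|[\Xi_tO]_n\big|\le\mathbb E\Delta+2M^{n+1}\Big(\mathbb E\Delta+\Big|\mathbb E\sum_i\eta_i\chi_i\Big|\Big).\tag{7}$$
Fix such a guess for each $t$, and let $I_t=\prod_j(1-b_j)$.

**Step 3: From a success to an idle slot.** Condition on $V$ and on all $W_j(\tau)$ with $\tau<t-n$. This fixes the feedback before slot $t-n$. The pairs $(\eta_i,b_i)$ are then independent, and each $\eta_i$ is centered. Since $\chi_i=\prod_{j\ne i}(1-b_j)-I_t$,
$$\mathbb E\sum_i\eta_i\chi_i=-\mathbb E\Big[I_t\sum_i\eta_i\Big]=-\mathbb E\big[I_t\langle h_t,S\rangle\big].\tag{8}$$
Here $S(\tau)=\sum_iW_i(\tau)/\sigma_i(\tau)$. The sequence $h_t\in\ell^2(\mathbb Z)$ equals $o_{\tau-t+n}$ at $\tau\ge t-n$, and is zero elsewhere. The last equality in (8) holds because $S(\tau)$ is independent of $I_t$ for $\tau>t$.

**Step 4: Separating the common process.** Let $\mathcal T$ be one residue class of $\{1,\dots,T\}$ modulo $n+1$. Keep a record containing:

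- for every round, the two smallest indices of transmitting users;
- at the end of each slot $t\in\mathcal T$, the smallest $i$ with $b_i=1$.

Missing indices are recorded as $0$. The record determines the feedback and the variables $I_t$, $t\in\mathcal T$. Let $\mathcal F_t$ be generated by the record up to slot $t$, and trivial for $t\le0$. The variables
$$D_t=I_t-\mathbb E[I_t\mid\mathcal F_{t-n-1}],\qquad t\in\mathcal T,$$
are orthogonal and satisfy $|D_t|\le1$. Since $\langle h_t,S\rangle$ is centered and independent of $\mathcal F_{t-n-1}$, we may replace $I_t$ by $D_t$ in (8).

Let $\Sigma$ be the covariance operator of $V$ on $\ell^2(\mathbb Z)$, and put $y=(\Sigma+L^{-2})^{-1}h_t$. By Parseval's identity,
$$\langle y,\Sigma y\rangle+L^{-2}\|y\|^2=\int\frac{|O|^2}{v+L^{-2}}=1 .$$
Both $\langle\Sigma y,S\rangle$ and $\langle y,V\rangle$ have covariance $(\Sigma y)(\tau)$ with $X_i(\tau)$, for every $i$ and $\tau$. By joint Gaussianity, their difference is independent of all the observations, and hence of $D_t$. Therefore
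$$\big|\mathbb E[D_t\langle h_t,S\rangle]\big|=\Big|\mathbb E[D_t\langle y,V\rangle]+L^{-2}\big\langle y,\mathbb E[D_tS]\big\rangle\Big|\le1+\frac{\|\mathbb E[D_tS]\|}{L}.\tag{9}$$

**Step 5: The information in the record.** This step follows the idea of [9]. Let $\Gamma$ be the complete record. It takes at most $(K+1)^{(2m+3)T}$ values. Bessel's inequality, applied at each $\tau$, gives
$$\sum_{t\in\mathcal T}\|\mathbb E[D_tS]\|^2\le\sum_\tau\mathbb E\Big[\mathbb E[S(\tau)\mid\Gamma,V]^2\Big].\tag{10}$$

Given the earlier entries, each entry of the record imposes separate conditions on the separate users. Thus, for fixed $V$, each value of $\Gamma$ corresponds to a product event $\bigcap_i\{W_i\in B_i\}$. In particular, the $W_i$ remain independent given $(\Gamma,V)$.

Put $\bar W_i(\tau)=\mathbb E[W_i(\tau)\mid\Gamma,V]$. For $i\ne j$, conditional independence gives
$$\mathbb E[\bar W_i(\tau)\bar W_j(\tau)]=\mathbb E[W_i(\tau)W_j(\tau)]=0 .$$
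The right side of (10) is hence at most $\sigma_b^{-2}\,\mathbb E\sum_i\|\bar W_i\|^2$.

For finitely supported $\theta$, Jensen's inequality yields
$$e^{\langle\theta,\bar W_i\rangle}\le\frac{e^{\|\theta\|^2/2}}{\Pr(W_i\in B_i)}.$$
Taking $\theta$ to be truncations of $\bar W_i$ gives $\|\bar W_i\|^2\le-2\log\Pr(W_i\in B_i)$. Summing over $i$ and averaging, $\mathbb E\sum_i\|\bar W_i\|^2$ is at most twice the conditional entropy of $\Gamma$ given $V$. This is at most $\kappa TL^2$.

Now sum over the $n+1$ residue classes and apply the Cauchy-Schwarz inequality:
$$\frac1T\sum_{t=1}^T\frac{\|\mathbb E[D_tS]\|}{L}\le\kappa\sqrt{n+1}.$$
Together with (7)–(9), this is the bound required in Step 1. ∎

## Appendix B. Derivation of the Scaling Exponent

We prove Theorem 3.

**Step 1: Reduction to the modes.** For a circle of radius less than one enclosing $\mathcal P$,
$$\ell(A)=\frac1{2\pi i}\oint A(w)\,w^{-1}c(1/w)\,dw.\tag{11}$$
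Write $w^{-1}c(1/w)=P_1(w)/P_2(w)$ in lowest terms. For $p\in\mathcal P$, the polynomial
$$\tilde Q(w)=\frac{P_2(w)}{(w-p)P_1(p)}$$
satisfies $\ell(\tilde QB)=B(p)$ whenever $\|B\|<\infty$. Write $\tilde Q=Q_1+iQ_2$ with $Q_1,Q_2$ real. For every such $B$,
$$|\ell(QB)|\ge|B(p)|/2\quad\text{for some }Q\in\{Q_1,Q_2\}.\tag{12}$$
Take $B=1/O$ and apply Lemma 1 to $A=Q/(\|Q\|O)$. This gives, without feedback,
$$R_K\gtrsim\max_{p\in\mathcal P}1/|O(p)|.\tag{13}$$

In the other direction, every filter produced by Lemma 4 satisfies
$$|A(w)|\le\frac{\kappa L}{\sqrt{1-|w|^2}}\quad(|w|<1),\qquad|A(w)|\le\frac{\kappa}{(1-|w|/r)^2\,|O(w)|}\quad(|w|<r).\tag{14}$$

Under the assumptions of (b), (11) is a fixed linear combination of the values $A(p)$. So (14) gives an upper bound matching (13). The additive constant of Lemma 4 is absorbed because $|O(p)|\le\kappa\|O\|\le\kappa$. Since $g$ is bounded above and away from zero, $v+L^{-2}\asymp f+L^{-2}$, and (1) proves (b).

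For $m=0$, deform (11) into small circles around the modes and use (6) and the second bound in (14). Letting these circles shrink, and using (13), proves (a) in this case. From now on, $m\ge1$.

**Step 2: The function $\Phi$.** The exit distribution of Brownian motion from the disc has density $P_w$. Hence $\Phi\le H$, with equality on $|w|\le r$. By the strong Markov property, $\Phi$ solves the Dirichlet problem on $r<|w|<1$ with boundary values $H$ on the inner circle and $0$ on the outer one.

Put $\phi_k=\int\mathbf 1_\Omega(\omega)\cos k\omega$. Since $\Omega$ is symmetric, the solution is
$$\Psi(\varrho e^{i\theta})=\phi_0\frac{\log\varrho}{\log r}+2\sum_{k\ge1}\phi_kr^k\,\frac{\varrho^{-k}-\varrho^k}{r^{-k}-r^k}\cos k\theta .$$
This series is harmonic on the larger annulus $r^2<\varrho<r^{-2}$. If $\phi_0>0$, the strong maximum principle gives $0<\Phi<H$ on $r<|w|<1$.

**Step 3: The upper bound.** Fix $\varepsilon>0$. Choose $r'\in(r^2,r)$ so that $|\Psi-H|\le\varepsilon$ on $r'\le|w|\le r$. Choose $r''\in(r,1)$, larger than the moduli of all modes, so that $\Psi\le\varepsilon$ on $|w|=r''$.

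By (6) and (14), for all large $K$,
$$\log|A(w)|\le(1-\Psi(w)+2\varepsilon)\log L$$
on both circles $|w|=r'$ and $|w|=r''$. The left side is subharmonic and the right side is harmonic, so the inequality holds between the circles. On $|w|\le r'$, use (6) and (14) directly. Altogether,
$$|A(w)|\le L^{1-\Phi(w)+3\varepsilon}\qquad(|w|\le r''),$$
uniformly over protocols and horizons.

Deform (11) into circles around the modes, small enough that $\Phi$ differs by at most $\varepsilon$ from its value at the center. We obtain $|\ell(A)|\le L^{\gamma+5\varepsilon}$ for large $K$. Lemma 4 gives $R_K\le L^{\gamma+o(1)}$.

**Step 4: The lower bound.** Let $p$ minimize $\Phi$ over $\mathcal P$. If $|p|\le r$, then (6) and (13) suffice. Suppose $|p|>r$. We build an all-pass filter by the classical device of discretizing a Green potential.

The function $\Phi$ is continuous and harmonic off the circle $|w|=r$. It lies below the harmonic function $H$ and equals $H$ on that circle, so it is superharmonic. It also vanishes on the unit circle. The Riesz decomposition theorem [16] therefore gives
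$$\Phi(w)=\int G(w,z)\,d\nu(z),\qquad G(w,z)=\log\Big|\frac{1-\bar zw}{w-z}\Big|,$$
for a finite positive measure $\nu$ on $|z|=r$. By the symmetry of $\Phi$, this measure is invariant under conjugation.

For each $K$, choose finitely many points $z_j$ on this circle, in conjugate pairs, so that $\nu_K=(\log L)^{-1}\sum_j\delta_{z_j}$ converges weakly to $\nu$. Set
$$B(w)=\prod_j\frac{w-z_j}{1-\bar z_jw}.$$
Then $B$ is real, $|B|\le1$ in the disc, and
$$-\frac{\log|B(w)|}{\log L}=\int G(w,z)\,d\nu_K(z).$$
Since $G(p,\cdot)$ is continuous on $|z|=r$, we have $|B(p)|=L^{-\Phi(p)+o(1)}$.

For fixed $\lambda$, the kernel $\min(G,\lambda)$ is jointly continuous on $\{|w|=r\}\times\{|z|=r\}$. Its integrals against $\nu_K$ thus converge to those against $\nu$, uniformly in $w$. As $\lambda\to\infty$, the latter increase to $\Phi=H$, uniformly by Dini's theorem. Consequently,
$$|B(w)|\le L^{-H(w)+o(1)}\quad\text{uniformly on }|w|=r.\tag{15}$$

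Fix $\varepsilon>0$, choose $Q$ as in (12), and let $A=L^{1-\varepsilon}QB$. For large $K$ we have $|A|\le L$ in the disc, so $\|A\|\le L$ and $\|AO\|\le L\|O\|\le L^2$. By (6) and (15), $|AO|\le1$ on $|w|=r$. Cauchy's estimate gives $|[AO]_n|\le r^{-n}$, so $A$ is admissible.

Lemma 2 and (12) now yield $R_K\ge L^{1-\Phi(p)-\varepsilon-o(1)}$. Since $\varepsilon$ is arbitrary, (a) follows. ∎
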